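# Lexicographic Generalized Low-Rank Matrix Bandits without a Trade-off Assumption

Claude

*Autonomous unpublished manuscript*

## Abstract

Lower priorities influence a lexicographic optimum only through ties, and on the spectral-norm ball every low-rank objective creates ties. We study generalized low-rank matrix bandits with $m$ prioritized objectives on this arm set. We show that the trade-off assumption behind existing $\sqrt T$ guarantees fails there for almost every instance, and that low rank can take its place. If the rank-$r$ singular subspaces of the $d\times d$ parameter matrices are well separated, our polynomial-time algorithm Tilt-LowGLM has regret $\widetilde O(dr\sqrt T)$ on every objective, with only logarithmic dependence on $m$. This rate is optimal even for the first objective alone. The algorithm deliberately rotates away from the estimated optimum, in a direction that protects all lower priorities at once. Without separation, the minimax high-probability regret is of order $\sqrt T$ for two objectives, $T^{2/3}$ for three, and $T$ for four or more, up to logarithmic factors.

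## 1 Introduction

In a generalized low-rank matrix bandit, an arm $X$ earns $\mu(\langle X,\Theta\rangle)$ on average, where $\Theta$ is an unknown matrix of small rank (Lu et al., 2021; Kang et al., 2022). Xue et al. (2026) extended this model to $m$ objectives ranked by priority, each with its own low-rank parameter. Their bound for objective $i$ carries the factor $(1+w+\cdots+w^{i-1})\sqrt m$. Here $w$ comes from a *trade-off assumption*: an arm can gain on an objective at most $w$ times its largest loss on a higher one. In their analysis, low rank reduces the dimension and $w$ controls the priorities.

These two ingredients are related, because low rank is itself a source of ties. On the spectral-norm ball, maximizing a rank-$r$ objective fixes the action of $X$ on only $r$ directions. The other directions remain available to the next objective. For example, let $X$ be the orientation of a spacecraft, and let $\Theta_i=u_iv_i^\top$ reward pointing a body axis $v_i$ toward $u_i$. Aiming an antenna leaves a rotation free, which can be used to turn a solar panel toward the sun.

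In this setting the trade-off assumption breaks down. Rotating the optimal arm by an angle $t$ costs order $t^2$ on the first objective but can change the second by order $t$, so $w=\infty$. The same first-order sensitivity defeats the obvious algorithm: estimation error $n^{-1/2}$ after $n$ rounds leads to regret of order $n+Tn^{-1/2}$, which is at best $T^{2/3}$. We therefore ask:

*When the ties come from low rank, can low rank also replace the trade-off assumption?*

We answer this question on the spectral-norm ball.

- **Problem structure.** We give the lexicographic optimum in closed form. For independent singular subspaces, a finite $w$ exists only when one arm maximizes all objectives (Proposition 1).
- **Efficient algorithm.** Low rank makes the gradients of the objectives triangular. This yields an explicit rotation that improves every objective with a nonzero gradient (Lemma 2). Tilt-LowGLM applies a small amount of it, and does not need to know the links.
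- **Regret guarantee.** For separated subspaces, all $m\le d/r$ objectives have regret $\widetilde O(dr\sqrt T)$ (Theorem 1). There is no priority factor and no $\sqrt m$.
- **Lower bounds.** This rate is optimal. We also determine the exponent of $T$ for every $m$ when separation is dropped (Theorems 2–4).

The table shows the best bound on $\max_iR_i(T)$ that can be guaranteed with probability $1-1/T$, for fixed conditioning, $d\ge4r$ and long horizons.

| Objectives | Separated subspaces | Arbitrary subspaces |
|---|---|---|
| $m=2$ | $\widetilde\Theta(dr\sqrt T)$ | $\widetilde\Theta(dr\sqrt T)$ |
| $m=3$ | $\widetilde\Theta(dr\sqrt T)$ | $\widetilde\Theta(T^{2/3})$ for fixed $d,r,\sigma$ |
| $4\le m\le d/r$ | $\widetilde\Theta(dr\sqrt T)$ | $\Theta(T)$ for fixed $d,r,\sigma$ |

## 2 Related Work

**Matrix Bandits.** Jun et al. (2019) introduced the strategy of estimating the singular subspaces first. Kang et al. (2022) used Stein's identity for this step, as we do. For one linear objective on the spectral-norm ball, Jang et al. (2024) report regret $\widetilde O(d^{5/4}\sqrt T)$, suppressing spectral factors. Lu et al. (2021) proved an $\Omega(dr\sqrt T)$ lower bound for general arm sets. That curvature makes explore-then-commit efficient goes back to Rusmevichientong and Tsitsiklis (2010), and was used for rank-one rewards by Lattimore and Hao (2021). This argument needs the objective to be stationary at the optimal arm, which is false for lower priorities.

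**Multi-Objective Bandits.** Lexicographic bandits were studied by Tekin and Turgay (2018) and by Hüyük and Tekin (2021). Without prior information, the latter obtain $\widetilde O(T^{2/3})$ priority-based regret for finitely many arms. Single-objective rates in $T$ are known under a finite trade-off parameter for linear, Lipschitz and low-rank rewards (Xue et al., 2025a, 2025b, 2026). The last of these is the closest work. By Proposition 1, its guarantees do not apply to conflicting objectives with separated subspaces on our arm set. Our $T^{2/3}$ lower bound uses the known tension between regret and estimation (Simchi-Levi and Wang, 2023; for the Euclidean ball, see arXiv:2612.06557).

**Orthogonal Alignment.** Maximizing one objective over orthogonal matrices is the Procrustes problem (Schönemann, 1966), which Hazan et al. (2010) studied online with full information. For rank one, our closed form is the construction behind the TRIAD attitude algorithm (Black, 1964). Our estimator combines the generalized Nyström formula (Nakatsukasa, 2020) with sample splitting, as used for inference on linear forms by Xia and Yuan (2021).

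## 3 Preliminaries

**Notations.** We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the operator, Frobenius and nuclear norms, $A^+$ for the pseudoinverse, and $\operatorname{skew}(M)=(M-M^\top)/2$. The symbols $\lesssim$ and $O(\cdot)$ hide factors polynomial in the conditioning parameter $\kappa$ below, and $\widetilde O$ also hides logarithms. A matrix is *well conditioned* if it has full column rank and $\|A\|,\|A^+\|\lesssim1$.

**Learning Model.** The arm set is $\mathcal X=\{X\in\mathbb R^{d\times d}:\|X\|\le1\}$. Rectangular matrices are covered by padding with zeros, and dividing the arms by $\sqrt d$ gives the normalization of Xue et al. (2026). In round $t\le T$ the learner plays $X_t\in\mathcal X$ and observes
$$y_{t,i}=\mu_i(\langle X_t,\Theta_i\rangle)+\eta_{t,i},\qquad i\in[m].$$

**Lexicographic Preference and Regret.** An optimal arm $X_*$ maximizes the mean of objective 1, then that of objective 2 among the maximizers, and so on. Put
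$$\Delta_i(X)=\mu_i(\langle X_*,\Theta_i\rangle)-\mu_i(\langle X,\Theta_i\rangle),\qquad R_i(T)=\sum_{t\le T}\Delta_i(X_t).$$
Gaps of lower priorities can be negative. Our upper bounds hold for the larger quantity $\bar R_i(T)=\sum_{t\le T}\max\{\Delta_i(X_t),0\}$, so they use no cancellation across rounds. The trade-off assumption, which we do not make, is
$$-\Delta_i(X)\le w\max_{j<i}\Delta_j(X)\qquad\text{for all }i\ge2,\ X\in\mathcal X.\tag{TO}$$

The learner knows $r$, $\sigma\in(0,1]$ and $\kappa\ge2$. Let $\Theta_i=U_iS_iV_i^\top$ be thin singular value decompositions.

**Assumption 1 (Low rank).** Each $\Theta_i$ has rank $r$, with nonzero singular values in $[\sigma/\kappa,\kappa\sigma]$.

**Assumption 2 (Links).** Each $\mu_i$ is continuously differentiable, with $1/\kappa\le\mu_i'\le\kappa$ on $[-\|\Theta_i\|_*,\|\Theta_i\|_*]$.

**Assumption 3 (Noise).** Given everything drawn or observed before $y_t$, we have $\mathbb E\exp(a^\top\eta_t)\le\exp(\|a\|_2^2/2)$ for all $a\in\mathbb R^m$.

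**Assumption 4 (Separated subspaces).** We have $mr\le d$, and the singular values of $U=[U_1,\dots,U_m]$ and $V=[V_1,\dots,V_m]$ lie in $[1/\kappa,\kappa]$.

Assumption 3 holds for centered noise that is bounded by one and independent across objectives. Under arbitrary dependence it holds after dividing the rewards by $\sqrt m$, which costs a factor $\sqrt m$ in Theorem 1.

Assumption 4 is typical. For a $p\times q$ standard Gaussian matrix with $q\le p$, each of the events
$$s_{\max}>\sqrt p+\sqrt q+t,\qquad s_{\min}<\sqrt p-\sqrt q-t\tag{1}$$
has probability at most $e^{-t^2/2}$ (Davidson and Szarek, 2001). Taking $t=\sqrt d/4$ shows that independent uniformly random subspaces with $mr\le d/4$ satisfy Assumption 4 with $\kappa=7$, with probability at least $1-4e^{-d/32}$.

**Auxiliary Tools for the Lexicographic Optimum.** Let $A=[A_1,\dots,A_m]$ and $B=[B_1,\dots,B_m]$ have full column rank and matching block widths. An *optimum for $(A,B)$* is a lexicographically optimal arm for the parameters $A_iB_i^\top$.

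Take QR decompositions $A=Q\Lambda$ and $B=Q'\Lambda'$ with positive diagonals. Take polar decompositions $\Lambda_{ii}\Lambda_{ii}'^\top=D_iO_i$ of the diagonal blocks, with $D_i\succ0$ and $O_i$ orthogonal. Set
$$O=\operatorname{diag}(O_1,\dots,O_m),\qquad K=\Lambda^{-1}O\Lambda'.$$

**Lemma 1 (Closed form).** *The matrix $K$ is block upper triangular, with $K_{ii}=\Lambda_{ii}^{-1}D_i\Lambda_{ii}^{-\top}\succ0$. An arm $X$ is an optimum for $(A,B)$ if and only if $XB=AK$. An orthogonal optimum exists, and all optima have the same $X^\top A$.*

Let $N_i$ be the $i$-th block column of the strictly block upper triangular part of $K$. Let $\bar N$ have block columns $N_i/\|N_i\|_F$, with $0/0=0$, and define
$$H(A,B)=(A^+)^\top(\bar N^\top-\bar N)A^+.$$

**Lemma 2 (Common ascent direction).** *For every optimum $X$ and skew-symmetric $\Omega$,*
$$\langle\Omega X,A_iB_i^\top\rangle=\operatorname{tr}(A_i^\top\Omega AN_i).\tag{2}$$
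*The matrix $H=H(A,B)$ is skew-symmetric, $\|H\|\le2\sqrt m\,\|A^+\|^2$, and $\langle HX,A_iB_i^\top\rangle=\|N_i\|_F$ for all $i$.*

Thus $\|N_i\|_F$ bounds the first-order sensitivity of objective $i$ to rotations, and a single direction gains exactly that much on every objective.

**Proposition 1.** *Suppose Assumptions 1, 2 and 4 hold. If $U^\top U=V^\top V$, one arm maximizes all objectives. Otherwise (TO) fails for every finite $w$.*

For $m\ge2$ and uniformly random singular vectors, the first case has probability zero.

## 4 Algorithms

Given a confidence level $\delta$ and a batch size $n$, set
$$\ell=\log\frac{11mT}\delta,\quad \lambda=2\sqrt d+\sqrt{2\ell},\quad L=\lceil\log_2(m+1)\rceil,\quad \varepsilon=\frac\lambda\sigma\sqrt{\frac\ell n},\quad\rho=\sqrt d\,\varepsilon.$$
Here $\varepsilon$ is the estimation error of one linear functional, and $\rho$ is the error in operator norm. All procedures stop at round $T$, and play the zero matrix if a step is undefined.

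### 4.1 Paired Stein Estimation

> **Algorithm 1: Paired Stein Estimation**
> 1. For $s=1,\dots,n$, draw a $d\times d$ standard Gaussian matrix $Z_s$. Play $Z_s/\lambda$ and then $-Z_s/\lambda$, or the zero matrix twice if $\|Z_s\|>\lambda$. Let $\bar y_s$ be half the difference of the two reward vectors.
> 2. Return $\hat\Gamma_i=\frac\lambda{\sigma n}\sum_s\bar y_{s,i}Z_s$ for $i\in[m]$.

The output estimates a positive multiple $\Gamma_i$ of $\Theta_i$. This suffices, because positive scalings and increasing links preserve the lexicographic order. Each $\Gamma_i$ is *admissible*, meaning that it has rank $r$ and nonzero singular values in $[\kappa^{-2},\kappa^2]$.

### 4.2 Separated Subspaces: Tilt-LowGLM

> **Algorithm 2: Tilt-LowGLM**
> 1. Run Algorithm 1. Let $\tilde U_i,\tilde V_i$ hold the leading $r$ left and right singular vectors of its $i$-th output.
> 2. Run Algorithm 1 again to obtain $\hat\Gamma_i$, and set
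> $$\hat A_i=\hat\Gamma_i\tilde V_i(\tilde U_i^\top\hat\Gamma_i\tilde V_i)^{-1},\qquad\hat B_i=\hat\Gamma_i^\top\tilde U_i.\tag{3}$$
> 3. Compute an orthogonal optimum $\hat X$ for $(\hat A,\hat B)$ by Lemma 1, and let $\hat H=H(\hat A,\hat B)$.
> 4. Play $\exp(\tau\hat H)\hat X$ in all remaining rounds.

**Theorem 1.** *Suppose Assumptions 1–4 hold. Run Algorithm 2 with $n=\lceil(\lambda/\sigma)\sqrt{L^3d\ell T}\rceil$ and $\tau=C_1\varepsilon$, where $C_1$ is a suitable polynomial in $\kappa$. With probability at least $1-\delta$, for all $i\in[m]$,*
$$\bar R_i(T)\lesssim r\sqrt{L^3\,d(d+\ell)\,\ell\,T}=\widetilde O(dr\sqrt T).$$

**Remark 1.** The plug-in arm $\hat X$ may lose order $\varepsilon\|N_i\|_F$ on objective $i$, and the tilt repays this amount. Since $\|\tau\hat H\|\lesssim\sqrt m\,\varepsilon\le\rho$, the tilt is no larger than the estimation error already present. This is why $\sqrt m$ does not appear. The algorithm stores $O(md^2)$ numbers, and the final arm is computed once in $O(md^3)$ operations.

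### 4.3 Arbitrary Subspaces: Two or Three Objectives

For a matrix $\Gamma$, let $\mathcal F(\Gamma)$ be the set of orthogonal matrices maximizing $\langle X,\Gamma\rangle$.

> **Algorithm 3: Overlapping Subspaces**
> 1. Run Algorithm 1. Let $\mathcal C$ be the set of admissible tuples $(\Gamma'_1,\dots,\Gamma_m')$ with $\|\Gamma_i'-\hat\Gamma_i\|\le C_0\rho$ for all $i$.
> 2. If $m=2$, pick any $\Gamma'\in\mathcal C$, and put
> $$f(X)=\langle X,\Gamma_2'\rangle,\qquad G(X)=\operatorname{skew}(\Gamma_2'X^\top),\qquad g(X)=\|G(X)\|_*.$$
> Let $\hat X$ maximize $f+\tau g$ over $\mathcal F(\Gamma_1')$, where $\tau=2C_2\rho$. Choose a skew-symmetric $H$ with $\|H\|\le1$ and $\langle H,G(\hat X)\rangle=g(\hat X)$. Commit to $\exp(2\tau H)\hat X$.
> 3. If $m=3$, let $v_i(\Gamma')$ be the value of $\langle X,\Gamma_i'\rangle$ at a lexicographic optimum of $\Gamma'$. Pick $\Gamma'\in\mathcal C$ with $v_3(\Gamma')\ge\sup_{\mathcal C}v_3-\rho$, and commit to its optimum.

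**Theorem 2.** *Suppose Assumptions 1–3 hold, and let $C_0,C_2$ be suitable polynomials in $\kappa$. With probability at least $1-\delta$, Algorithm 3 satisfies the following for all $i$.*

*(a) If $m=2$ and $n=\lceil(\lambda/\sigma)\sqrt{d\ell T}\rceil$, then $\bar R_i(T)=\widetilde O(dr\sqrt T)$.*

*(b) If $m=3$ and $n=\lceil(T\lambda\sqrt{d\ell}/\sigma)^{2/3}\rceil$, then $\bar R_i(T)=\widetilde O(r\sigma^{1/3}(dT)^{2/3})$.*

**Remark 2.** In part (a), the optimal arm can be a discontinuous function of the parameters, yet the optimal rate is still attained. We make no running-time claim for Algorithm 3.

## 5 Lower Bounds

All instances in this section have identity links and independent standard Gaussian noise. They satisfy Assumptions 1–3 with $\kappa=2$.

**Theorem 3.** *Let $mr\le d$ and $T\ge2(dr/\sigma)^2$. For every algorithm there is an instance that also satisfies Assumption 4 with $\kappa=2$, on which $\mathbb E R_1(T)\ge(d-r)r\sqrt T/128$.*

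**Theorem 4.** *Let $d\ge4r$ and $T\ge\sigma^{-2}$. For every algorithm and each statement below, there is an instance on which that statement holds with probability at least $1/4$.*

*(a) For $m=2$, with Assumption 4 in force for $\kappa=2$: $\max\{R_1(T),|R_2(T)|\}\ge\sigma^{1/3}T^{2/3}/4$.*

*(b) For $m=3$: $\max_iR_i(T)\ge\sigma^{1/3}T^{2/3}/4$.*

*(c) For $m\ge4$: $\max_iR_i(T)\ge\sigma T/2$.*

**Remark 3.** Part (a) shows that overshooting is unavoidable. An algorithm with $\sqrt T$ regret on both objectives must, with constant probability on some instance, *beat* the optimal arm on the second objective by order $T^{2/3}$. For $m=4$, the instance in (c) satisfies Assumption 4 with $\kappa=1024\sigma\sqrt T$. Hence the dependence on $\kappa$ in Theorem 1 must be at least linear, up to logarithms.

## 6 Conclusion and Future Work

On the spectral-norm ball, low rank both creates the ties that a lexicographic order breaks and provides the means to break them cheaply. With separated subspaces, up to $d/r$ objectives are learned simultaneously at the optimal single-objective rate, although no finite trade-off parameter need exist. We have not determined the best power of $\kappa$ in Theorem 1, or the optimal dependence on $d$ and $r$ in Theorem 2(b). It also remains open which other arm sets admit a common ascent direction.

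## References

- Black (1964). A passive system for determining the attitude of a satellite. *AIAA Journal*.
- Davidson, Szarek (2001). Local operator theory, random matrices and Banach spaces. *Handbook of the Geometry of Banach Spaces*.
- Hazan, Kale, Warmuth (2010). Learning rotations with little regret. *COLT*.
- Hüyük, Tekin (2021). Multi-objective multi-armed bandit with lexicographically ordered and satisficing objectives. *Machine Learning*.
- Jang, Zhang, Jun (2024). Efficient low-rank matrix estimation, experimental design, and arm-set-dependent low-rank bandits. *ICML*.
- Jun, Willett, Wright, Nowak (2019). Bilinear bandits with low-rank structure. *ICML*.
- Kang, Hsieh, Lee (2022). Efficient frameworks for generalized low-rank matrix bandit problems. *NeurIPS*.
- Kwapień, Pełczyński (1970). The main triangle projection in matrix spaces and its applications. *Studia Mathematica*.
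- Lattimore, Hao (2021). Bandit phase retrieval. *NeurIPS*.
- Lu, Meisami, Tewari (2021). Low-rank generalized linear bandit problems. *AISTATS*.
- Nakatsukasa (2020). Fast and stable randomized low-rank matrix approximation. arXiv:2009.11392.
- Optimal regret-inference tradeoffs in bandits: a geometric characterization (2026). arXiv:2612.06557.
- Rusmevichientong, Tsitsiklis (2010). Linearly parameterized bandits. *Mathematics of Operations Research*.
- Schönemann (1966). A generalized solution of the orthogonal Procrustes problem. *Psychometrika*.
- Simchi-Levi, Wang (2023). Multi-armed bandit experimental design: online decision-making and adaptive inference. *AISTATS*.
- Tekin, Turgay (2018). Multi-objective contextual multi-armed bandit with a dominant objective. *IEEE Transactions on Signal Processing*.
- Xia, Yuan (2021). Statistical inferences of linear forms for noisy matrix completion. *JRSS B*.
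- Xue et al. (2025a). Multiple trade-offs: an improved approach for lexicographic linear bandits. *AAAI*.
- Xue, Cheng, Liu, Wang, Zhang, Zhang (2025b). Lexicographic Lipschitz bandits: new algorithms and a lower bound. *JMLR*.
- Xue, Cheng, Jing, Li, Qiu (2026). Efficient online lexicographic generalized low-rank matrix bandits. arXiv:2608.04324.

## A Proofs of Lemmas 1 and 2 and Proposition 1

We use two elementary facts throughout. If $\Theta=\sum_js_ju_jv_j^\top$ is a singular value decomposition and $X\in\mathcal X$, then
$$\|\Theta\|_*-\langle X,\Theta\rangle\ge\tfrac12\sum_js_j\|Xv_j-u_j\|_2^2,\tag{4}$$
with equality for orthogonal $X$. If $W$ is orthogonal, then
$$W-I=\operatorname{skew}(W)-\tfrac12(W-I)^\top(W-I).\tag{5}$$

**Proof of Lemma 1.** We show by induction that the arms optimal for the first $i$ objectives are those with $XQ_j'=Q_jO_j$ for all $j\le i$.

An arm that maps a unit vector $v$ to a unit vector $u$ also satisfies $X^\top u=v$. So if $X$ is optimal for the first $i-1$ objectives, all blocks of $Y=Q^\top XQ'$ in rows or columns $j<i$ are fixed. Hence
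$$\langle X,A_iB_i^\top\rangle=\sum_{j,l\le i}\operatorname{tr}(\Lambda_{ji}^\top Y_{jl}\Lambda_{li}')=\text{const}+\langle Y_{ii},D_iO_i\rangle.$$
Subject to $\|Y_{ii}\|\le1$, the unique maximizer is $Y_{ii}=O_i$, which is equivalent to $XQ_i'=Q_iO_i$. It is attained, because some orthogonal matrix satisfies $XQ'=QO$.

The condition $XQ'=QO$ is equivalent to $XB=AK$, and it implies $X^\top Q=Q'O^\top$. Finally, $\Lambda_{ii}K_{ii}\Lambda_{ii}^\top=O_i\Lambda_{ii}'\Lambda_{ii}^\top=D_i$. ∎

**Proof of Lemma 2.** Lemma 1 gives $XB_i=A_iK_{ii}+AN_i$. The matrix $A_i^\top\Omega A_i$ is skew-symmetric and $K_{ii}$ is symmetric, so their product has trace zero. This proves (2).

The $i$-th block row of $A^\top HA=\bar N^\top-\bar N$ equals $N_i^\top/\|N_i\|_F$ on the blocks $j<i$, and $N_i$ vanishes on the other blocks. So (2) gives $\|N_i\|_F$ for $\Omega=H$. The norm bound follows from $\|\bar N\|_F\le\sqrt m$. ∎

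**Proof of Proposition 1.** If the Gram matrices agree, an orthogonal $X$ with $XV=U$ exists, and it maximizes every objective.

Otherwise take $A_i=U_iS_i$, $B_i=V_i$ and an orthogonal optimum $X_*$. If all $N_i$ vanished, then $\Theta_iX_*^\top=A_iK_{ii}A_i^\top\succeq0$, so $\langle X_*,\Theta_i\rangle=\|\Theta_i\|_*$. By (4) we would get $X_*V=U$, a contradiction. Let $i$ be the first index with $N_i\neq0$, and note that $i\ge2$. By Lemma 2, as $t\downarrow0$ the arm $e^{tH}X_*$ gains order $t$ on objective $i$, while its gaps on objectives $j<i$ are of order at most $t^2$. ∎

## B Proof of Theorem 1

**Proof roadmap.** We first show that the joint estimation error concentrates like white noise. We then expand the optimum to first order in the factors $(A,B)$. The linear term for objective $i$ is at most $C_1\varepsilon\|N_i\|_F$, and the tilt cancels it.

Every arm has $\Delta_i\le2\kappa^2r\sigma$. We will show that the committed arm has $\Delta_i\lesssim r\sigma L^3\rho^2$. We may therefore assume $L\rho\le c$, for a sufficiently small $c$ with $1/c\lesssim1$. In particular $n\ge6d\ell$.

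### Step 1: Concentration

Extend each link affinely to $\mathbb R$, keeping it continuously differentiable. Put
$$h_i(z)=\tfrac12(\mu_i(z)-\mu_i(-z)),\qquad\Gamma_i=\mathbb E\big[h_i'(\langle Z,\Theta_i\rangle/\lambda)\big]\,\Theta_i/\sigma.$$
Then $\Gamma_i$ is admissible, and $\Delta_i(X)\le\kappa^2\sigma\max\{\langle X_*-X,\Gamma_i\rangle,0\}$.

For the analysis, replace $\bar y_{s,i}$ by $h_i(\langle Z_s,\Theta_i\rangle/\lambda)$ whenever $\|Z_s\|>\lambda$. By (1), this changes the output with probability at most $Te^{-\ell}$. Let $\Xi_i=\hat\Gamma_i-\Gamma_i$.

**Lemma 3.** *Let $mr\le3d$ and $1\le x\le n$. Let $M_1,\dots,M_m$ be fixed before the batch, with $\sum_i\|M_i\|_F^2\le1$. With probability at least $1-2e^{-x}$,*
$$\Big|\sum_i\langle M_i,\Xi_i\rangle\Big|\lesssim\frac\lambda\sigma\sqrt{\frac xn}.$$

**Proof.** Consider one pair of rounds, conditionally on the past. Put $\xi_i=\langle M_i,Z\rangle$ and $\zeta=\sum_i\bar y_i\xi_i$. Stein's identity (Gaussian integration by parts) gives $\mathbb E\zeta=(\sigma/\lambda)\sum_i\langle M_i,\Gamma_i\rangle$.

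Let $p\ge2$. Since $|h_i(z)|\le\kappa|z|$, the Cauchy–Schwarz inequality bounds the $L^p$ norm of the signal part of $\zeta$ by
$$\sum_i\frac{2p\kappa}\lambda\|\Theta_i\|_F\|M_i\|_F\le\frac{2p\kappa^2\sqrt{mr}}\lambda\lesssim p.$$
Given $Z$, each of the two noise terms is sub-Gaussian with variance proxy at most $\sum_i\xi_i^2$. Its $L^p$ norm is therefore $\lesssim\sqrt p\,(\sum_i\|\xi_i\|_{L^p}^2)^{1/2}\lesssim p$.

These moment bounds give $\log\mathbb Ee^{\theta(\zeta-\mathbb E\zeta)}\lesssim\theta^2$ for $|\theta|\le c$. Multiplying over the $n$ pairs and applying Chernoff's bound proves the claim. ∎

Apply Lemma 3 with $x=5d+\ell$ on $1/4$-nets of the unit spheres, which have at most $9^d$ points. Each of the following then holds with probability at least $1-2e^{-\ell}$:
$$\|\Xi_i\|\lesssim\rho,\qquad\big\|[\Xi_1\tilde V_1,\dots,\Xi_m\tilde V_m]\big\|\lesssim\rho,\qquad\big\|[\Xi_1^\top\tilde U_1,\dots,\Xi_m^\top\tilde U_m]\big\|\lesssim\rho.\tag{6}$$
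The first bound applies to both batches, and the others apply to the second batch. For the middle bound, take $M_i=u(\tilde V_iz_i)^\top$ for unit vectors $u$ and $z=(z_1,\dots,z_m)$. The last bound is symmetric.

### Step 2: Perturbation of the optimum

**Lemma 4.** *Let $A,B$ be well conditioned, with $m$ blocks of width $r$, and let $X_*$ be an orthogonal optimum. There are linear functionals $\phi_i$, depending only on $(A,B,X_*)$, with*
$$|\phi_i(E,F)|\lesssim\min\big\{\|N_i\|_F(\|E\|_F+\|F\|_F),\ rL(\|E\|+\|F\|)\big\},\tag{7}$$
*such that the following hold whenever $\hat A=A+E$, $\hat B=B+F$, $\|E\|,\|F\|\lesssim\rho$ and $L\rho\le c$.*

*(a) Some orthogonal optimum for $(\hat A,\hat B)$ is within $O(L\rho)$ of $X_*$ in operator norm, and $\|\hat K-K\|\lesssim L\rho$.*

*(b) Every optimum $\hat X$ for $(\hat A,\hat B)$ satisfies $\langle X_*-\hat X,A_iB_i^\top\rangle=\phi_i(E,F)+O(rL^3\rho^2)$.*

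**Proof.** *Reduction to square factors.* Let $A_\perp$ be an orthonormal basis of $\operatorname{range}(A)^\perp$. Append the block $A_\perp$ to $A$ and $\hat A$, and the block $X_*^\top A_\perp$ to $B$ and $\hat B$. The factors stay well conditioned, and the leading parts of $K$ and $\hat K$ are unchanged. The extended optima are unique and orthogonal, and the one for $(A,B)$ is $X_*$.

By Lemma 1, two optima $\hat X,\hat X'$ for the original $(\hat A,\hat B)$ satisfy $(\hat X-\hat X')\hat B=0$ and $\hat A^\top(\hat X-\hat X')=0$. Hence
$$\langle\hat X-\hat X',A_iB_i^\top\rangle=\langle\hat X-\hat X',E_iF_i^\top\rangle=O(r\rho^2).$$
So it suffices to treat square factors with at most $m+1$ blocks.

*A linear equation.* Suppose that
$$\Omega AK=AJ+Y,\tag{8}$$
where $\Omega$ is skew-symmetric and $J$ is block upper triangular with symmetric diagonal blocks. Put $\Omega^\circ=Q^\top\Omega Q$ and $Y^\circ=Q^\top Y(\Lambda K)^{-1}$. Then $\Omega^\circ-Y^\circ=\Lambda J(\Lambda K)^{-1}$ is block upper triangular, with diagonal blocks $\Lambda_{ii}J_{ii}\Lambda_{ii}^\top D_i^{-1}$. Therefore $\Omega^\circ$ and $Y^\circ$ agree below the block diagonal. Since $(\Omega^\circ_{ii}-Y^\circ_{ii})D_i$ is symmetric,
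$$\Omega^\circ_{ii}D_i+D_i\Omega^\circ_{ii}=Y^\circ_{ii}D_i-D_i(Y^\circ_{ii})^\top.$$
This Lyapunov equation is solved by applying $M\mapsto\int_0^\infty e^{-tD_i}Me^{-tD_i}\,dt$ to its right side. These formulas express $\Omega$ as $\mathcal L(Y)$, for a linear map $\mathcal L$ with skew-symmetric values.

The matrices $\Lambda K=O\Lambda'$ and $D_i$ are well conditioned. Moreover, by dyadic splitting, the strictly lower block triangle of a matrix is a sum of $L$ matrices, each a direct sum of submatrices. Its operator norm is thus at most $L$ times that of the matrix (cf. Kwapień and Pełczyński, 1970). Consequently
$$\|\mathcal L(Y)\|_F\lesssim\|Y\|_F,\qquad\|\mathcal L(Y)\|\lesssim L\|Y\|.$$

*Proof of (a).* Along the segment from $(A,B)$ to $(\hat A,\hat B)$, the factors stay well conditioned. The optimum $X=QOQ'^\top$ is smooth along it. Differentiating $XB=AK$ and writing $\dot X=\Omega X$ gives (8) at the current point, with $J=\dot K$ and $Y=EK-XF$. Thus $\|\dot X\|\lesssim L\rho$, and $\|\hat X-X_*\|\lesssim L\rho$. The bound on $\hat K-K$ follows from $K=A^{-1}XB$.

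*Proof of (b).* Let $W=\hat XX_*^\top$, $\Omega=\operatorname{skew}(W)$ and $J=\hat K-K$. By (a) and (5), $\|W-I-\Omega\|\lesssim L^2\rho^2$. The identity $\hat X\hat B=\hat A\hat K$ reads
$$W(AK+X_*F)=(A+E)(K+J).$$
This is (8) with $Y=EK-X_*F+Y'$, where
$$Y'=EJ-(W-I-\Omega)AK-(W-I)X_*F,\qquad\|Y'\|\lesssim L^2\rho^2.$$
Hence $\|W-I-\mathcal L(EK-X_*F)\|\lesssim L^3\rho^2$. Since $\|A_iB_i^\top\|_*\lesssim r$, claim (b) holds with
$$\phi_i(E,F)=-\langle\mathcal L(EK-X_*F)X_*,\,A_iB_i^\top\rangle.$$
The first bound in (7) follows from (2) and the Frobenius bound on $\mathcal L$. The second follows from the operator-norm bound. ∎

### Step 3: Errors in the estimated factors

Condition on a first batch satisfying (6). The singular vector estimates obey $\|(I-\tilde U_i\tilde U_i^\top)\Gamma_i\|\lesssim\rho$, because both the error and the $(r+1)$-th singular value of the estimate are $O(\rho)$. The same holds on the right. So $\tilde U_i^\top U_i$ and $\tilde V_i^\top V_i$ have singular values at least $1/2$, and $\Sigma_i=\tilde U_i^\top\Gamma_i\tilde V_i$ is well conditioned. Define
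$$A_i=\Gamma_i\tilde V_i\Sigma_i^{-1}=U_i(\tilde U_i^\top U_i)^{-1},\qquad B_i=\Gamma_i^\top\tilde U_i.$$
Then $A_iB_i^\top=\Gamma_i$. The matrices $A$ and $B$ equal $U$ and $V$ times well-conditioned block diagonal matrices. By Assumption 4, they are well conditioned. Fix an orthogonal optimum $X_*$ for $(A,B)$.

With $\hat\Sigma_i=\tilde U_i^\top\hat\Gamma_i\tilde V_i$, the errors in (3) are exactly
$$F_i=\Xi_i^\top\tilde U_i,\qquad E_i=E_i^0\,\Sigma_i\hat\Sigma_i^{-1},\qquad\text{where }E_i^0=(\Xi_i\tilde V_i-A_i\tilde U_i^\top\Xi_i\tilde V_i)\Sigma_i^{-1}.$$
By (6), $\|E^0\|,\|F\|\lesssim\rho$. Also $\|E-E^0\|\lesssim\rho^2$, since $E-E^0$ is $E^0$ times a block diagonal matrix of norm $O(\rho)$.

The pair $(E^0,F)$ is linear in $(\Xi_1,\dots,\Xi_m)$, with $\|E^0\|_F+\|F\|_F\lesssim(\sum_j\|\Xi_j\|_F^2)^{1/2}$. By (7), we can therefore write $\phi_i(E^0,F)=\sum_j\langle M_j,\Xi_j\rangle$, where the $M_j$ depend only on the first batch and $(\sum_j\|M_j\|_F^2)^{1/2}\lesssim\|N_i\|_F$. Lemma 3 with $x=\ell$ gives
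$$|\phi_i(E^0,F)|\le C_1\varepsilon\|N_i\|_F$$
with probability at least $1-2e^{-\ell}$. This defines $C_1$. The second bound in (7) gives $|\phi_i(E-E^0,0)|\lesssim rL\rho^2$. By Lemma 4(b),
$$\langle X_*-\hat X,\Gamma_i\rangle\le\tau\|N_i\|_F+O(rL^3\rho^2).\tag{9}$$

### Step 4: The tilt and completion of the proof

By Lemma 2, $\|\tau\hat H\|\lesssim\sqrt m\,\varepsilon\le\rho$. Hence $\|e^{\tau\hat H}-I-\tau\hat H\|\lesssim\rho^2$. Also $\|\Gamma_i-\hat A_i\hat B_i^\top\|_*\lesssim r\rho$. Applying Lemma 2 to $(\hat A,\hat B)$ gives
$$\langle e^{\tau\hat H}\hat X-\hat X,\Gamma_i\rangle=\tau\|\hat N_i\|_F+O(r\rho^2).$$
Lemma 4(a) gives $\tau\|N_i-\hat N_i\|_F\lesssim\varepsilon\sqrt r\,L\rho\le rL\rho^2$. Subtracting the last display from (9) shows that the committed arm has $\Delta_i\lesssim r\sigma L^3\rho^2$ for every $i$.

The total failure probability is at most $(T+6m+4)e^{-\ell}\le\delta$. Otherwise,
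$$\bar R_i(T)\lesssim r\sigma\Big(n+\frac{TL^3d\lambda^2\ell}{\sigma^2n}\Big)\lesssim r\lambda\sqrt{L^3d\ell T}.$$
Since $\lambda\lesssim\sqrt{d+\ell}$, the theorem follows. ∎

## C Proof of Theorem 2

**Proof roadmap.** The set of maximizers of the first objective is stable under perturbation. For three objectives, this and optimism suffice. For two, we show that the estimation error can distinguish two candidate arms only if one of them has a large gradient or a large loss.

As before, we may assume $\rho\le c$. By the first bound in (6), for suitable $C_0$ the true tuple $\Gamma$ lies in $\mathcal C$ with probability at least $1-\delta$. Then $\|\Gamma_i-\Gamma_i'\|\lesssim\rho$ and $\|\Gamma_i-\Gamma_i'\|_*\lesssim r\rho$.

### Step 1: Stability

Formula (3) factors exactly any rank-$r$ matrix for which the inverse exists. Apply it to $\Gamma_i'$ and $\Gamma_i$, taking for $\tilde U_i,\tilde V_i$ the singular vectors of $\Gamma_i'$. This gives
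$$\Gamma_i'=AB^\top,\qquad\Gamma_i=(A+E)(B+F)^\top,\qquad\|E\|,\|F\|\lesssim\rho,\tag{10}$$
with $A,B$ well conditioned. By Lemma 4(a) with one block, each element of $\mathcal F(\Gamma_1)$ is within $O(\rho)$ of an element of $\mathcal F(\Gamma_1')$, and conversely.

If $\Gamma_1$ has singular vectors $U_1,V_1$, its maximizers in $\mathcal X$ are the matrices $U_1V_1^\top+U_\perp WV_\perp^\top$ with $\|W\|\le1$. They form the convex hull of $\mathcal F(\Gamma_1)$. So the optimal value of the second objective is attained on $\mathcal F(\Gamma_1)$.

### Step 2: Three objectives

Step 1 gives $|v_i(\Gamma)-v_i(\Gamma')|\lesssim r\rho$ for $i=1,2$. By the choice of $\Gamma'$, we have $v_3(\Gamma')\ge v_3(\Gamma)-\rho$. The committed arm $X$ therefore satisfies
$$\langle X,\Gamma_i\rangle\ge v_i(\Gamma')-O(r\rho)\ge v_i(\Gamma)-O(r\rho),\qquad i=1,2,3.$$
Thus $\bar R_i(T)\lesssim r\sigma(n+T\rho)$, which proves (b).

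### Step 3: Two objectives

The committed arm $X=e^{2\tau H}\hat X$ is orthogonal and within $O(\rho)$ of $\mathcal F(\Gamma_1)$. By the equality case of (4), $\langle X_*-X,\Gamma_1\rangle\lesssim r\rho^2$.

For the second objective, take $X_*\in\mathcal F(\Gamma_1)$, and take $Y\in\mathcal F(\Gamma_1')$ within $O(\rho)$ of it. By (5) and the choice of $H$,
$$\langle X_*-Y,\Gamma_2\rangle\lesssim\rho\,g(Y)+r\rho^2,\qquad\langle X-\hat X,\Gamma_2\rangle=2\tau g(\hat X)+O(r\rho^2).\tag{11}$$
Put $\Phi=Y-\hat X$, and let $q(\cdot)=\max_{\mathcal F(\Gamma_1')}f-f(\cdot)$. We claim that
$$\|\Gamma_2'\Phi^\top\|_*+\|\Gamma_2'^\top\Phi\|_*\lesssim g(Y)+g(\hat X)+\sqrt{r\,q(Y)}+\sqrt{r\,q(\hat X)}.\tag{12}$$

Let $P$ and $P'$ project onto the orthogonal complements of the column and row spaces of $\Gamma_1'$. Then $\Phi=P\Phi P'$, and so
$$(I-P)\Gamma_2'\Phi^\top=2(I-P)\big(G(Y)-G(\hat X)\big).$$
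This matrix has nuclear norm at most $2g(Y)+2g(\hat X)$.

The remaining part is $P\Gamma_2'\Phi^\top=D\Phi^\top$, where $D=P\Gamma_2'P'$ has a singular value decomposition $\sum_js_ju_jv_j^\top$ with at most $r$ terms. For $W\in\mathcal F(\Gamma_1')$ we have $q(W)=\|D\|_*-\langle W,D\rangle$. So (4) gives
$$\Big\|WD^\top-\sum_js_ju_ju_j^\top\Big\|_F^2=\sum_js_j^2\|Wv_j-u_j\|_2^2\le2\|D\|\,q(W).$$
Applying this to $Y$ and $\hat X$ yields $\|D\Phi^\top\|_*\lesssim\sqrt{r\,q(Y)}+\sqrt{r\,q(\hat X)}$. This bounds the first term of (12). Transposing all parameters and arms preserves $q$ and $g$, and bounds the second term.

By (10), $|\langle\Phi,\Gamma_2-\Gamma_2'\rangle|\lesssim\rho\,(\|\Phi B\|_*+\|A^\top\Phi\|_*)+r\rho^2$. Since $A$ and $B$ are well conditioned, (12) and Young's inequality give
$$|\langle\Phi,\Gamma_2-\Gamma_2'\rangle|\le O(\rho)\big(g(Y)+g(\hat X)\big)+\tfrac12q(Y)+\tfrac12q(\hat X)+O(r\rho^2).$$
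Combine this with (11) and with $\langle\Phi,\Gamma_2'\rangle=q(\hat X)-q(Y)$. For a constant $C_2\lesssim1$ that does not depend on $\tau$,
$$\langle X_*-X,\Gamma_2\rangle\le C_2\rho\big(g(Y)+g(\hat X)\big)+\tfrac32q(\hat X)-\tfrac12q(Y)-2\tau g(\hat X)+O(r\rho^2).$$

Since $\hat X$ maximizes $f+\tau g$,
$$q(\hat X)\le\tau g(\hat X),\qquad q(\hat X)-q(Y)\le\tau g(\hat X)-\tau g(Y).$$
Add half of the second inequality to the first and substitute:
$$\langle X_*-X,\Gamma_2\rangle\le(C_2\rho-\tau/2)\big(g(Y)+g(\hat X)\big)+O(r\rho^2)=O(r\rho^2).$$
Thus $\bar R_i(T)\lesssim r\sigma(n+T\rho^2)$, which proves (a). ∎

## D Proof of Theorem 3

**Proof roadmap.** We use Assouad's method. As in Rusmevichientong and Tsitsiklis (2010), an arm with a small gap reveals little about the unknown directions.

Let $k=(d-r)r$ and $\epsilon^2=1/(3\sigma\sqrt T)$, so that $k\epsilon^2\le1/4$. Draw $\Psi$ uniformly from $\{\pm\epsilon\}^{(d-r)\times r}$. Let the first $r$ columns of $\Theta_1$ be $\sigma\binom I\Psi$, and let its other columns vanish. For $i\ge2$, let $\Theta_i$ be $\sigma$ times the projection onto coordinates $(i-1)r+1,\dots,ir$.

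The orthonormal basis $\binom I\Psi(I+\Psi^\top\Psi)^{-1/2}$ is within $\|\Psi\|\le1/2$ of $\binom I0$. Hence Assumptions 1 and 4 hold with $\kappa=2$.

Let $Y_t$ be the lower-left $(d-r)\times r$ block of $X_t$. By (4),
$$\Delta_1(X_t)\ge\tfrac\sigma2\big\|Y_t-\Psi(I+\Psi^\top\Psi)^{-1/2}\big\|_F^2.$$
Since $\|I-(I+\Psi^\top\Psi)^{-1/2}\|\le1/8$, it follows that
$$\|Y_t-\Psi\|_F^2\le\frac4\sigma\Delta_1(X_t)+\frac{k\epsilon^2}{32}.\tag{13}$$

Let $\mathcal E=\mathbb E\sum_t\|Y_t-\Psi\|_F^2$, where the expectation includes $\Psi$. Suppose that $\mathcal E<Tk\epsilon^2/8$. Then $\mathbb E\sum_t\|Y_t\|_F^2\le\frac94Tk\epsilon^2$.

Flipping entry $a$ of $\Psi$ gives a Kullback–Leibler divergence of $2\sigma^2\epsilon^2\,\mathbb E_\Psi\sum_tY_{t,a}^2$. Its average over $\Psi$ and $a$ is at most $\frac92\sigma^2\epsilon^4T=\frac12$. By the inequalities of Pinsker and Jensen, the average total variation distance is at most $1/2$. So in each round, $Y_{t,a}\Psi_a\le0$ has average probability at least $1/4$. This gives $\mathcal E\ge Tk\epsilon^2/4$, a contradiction.

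Therefore $\mathcal E\ge Tk\epsilon^2/8$, and (13) yields
$$\mathbb ER_1(T)\ge\frac\sigma4\cdot\frac3{32}Tk\epsilon^2=\frac{k\sqrt T}{128}.$$
Some value of $\Psi$ attains this bound. ∎

## E Proof of Theorem 4

**Proof roadmap.** Each part uses two instances, labeled $(+)$ and $(-)$. We find disjoint success events $\mathcal G_+$ and $\mathcal G_-$, where $\mathcal G_+$ is determined by a history whose two laws have divergence at most $1/2$. Pinsker's inequality then gives $\Pr_+(\mathcal G_+)+\Pr_-(\mathcal G_-)\le3/2$. So on one instance the algorithm fails with probability at least $1/4$.

Given rank-one $4\times4$ matrices $\theta_i$, we set $\Theta_i=\sigma(\theta_i\oplus\Pi_i)$. The $\Pi_i$ are coordinate projections of rank $r-1$ with disjoint supports. If $x_*$ is optimal for the $\theta_i$, then $x_*\oplus I$ is optimal for the $\Theta_i$. Also $\Delta_i(X)\ge\sigma\langle x_*-x,\theta_i\rangle$, where $x$ is the leading $4\times4$ block of $X$. Write $u_\pm=\sqrt{1-a^2}\,e_1\pm ae_2$.

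### Step 1: Two and three objectives

Take
$$a=(20\sigma^2T)^{-1/3},\qquad\theta_1^{(\pm)}=u_\pm e_1^\top,\qquad\theta_2=e_2(e_1+e_2)^\top/\sqrt2.$$
The singular values of $U$ and $V$ are among $1$, $\sqrt{1\pm a}$ and $\sqrt{1\pm2^{-1/2}}$. So Assumption 4 holds with $\kappa=2$.

An optimum has $x_{21}=\pm a$ and $x_{22}=\sqrt{1-a^2}$. Hence, for every sequence of arms,
$$R_2^{(+)}-R_2^{(-)}=2b,\qquad b=\sigma aT/\sqrt2\ge\sigma^{1/3}T^{2/3}/4.$$
The events $\mathcal G_\pm=\{R_1^{(\pm)}<b,\ |R_2^{(\pm)}|<b\}$ are therefore disjoint.

Stop the interaction just before a chosen arm would raise $R_1^{(+)}$ to $b$ or more. The gaps of the first objective are nonnegative, so the stopped history determines $\mathcal G_+$. A round with arm $X$ contributes $2\sigma^2a^2X_{21}^2$ to the divergence, and (4) gives $X_{21}^2\le4\Delta_1^{(+)}(X)/\sigma+2a^2$. The total divergence is at most
$$2\sigma^2a^2(4b/\sigma+2a^2T)\le10\sigma^2a^3T=\tfrac12.$$
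This proves (a). For (b), add the objective $\Theta_3=-\Theta_2$. It contributes no divergence, and $R_3=-R_2$.

### Step 2: Four or more objectives

Take $a=1/(2\sigma\sqrt T)$ and $z_j=(\sqrt{63}\,e_2+e_j)/8$ for $j=3,4$. Set
$$\theta_1=e_1e_1^\top,\qquad\theta_2^{(\pm)}=u_\pm e_2^\top,\qquad\theta_3=z_3z_3^\top,\qquad\theta_4=-z_4z_4^\top.$$
The divergence over all $T$ rounds is at most $2\sigma^2a^2T=1/2$.

The first objective forces $x_{11}=1$ and $x_{12}=0$. The second then forces $x_{22}=\pm1$. Since $\|z_jz_j^\top-e_2e_2^\top\|_*=1/4$,
$$\Delta_3^{(+)}(X)\ge\sigma(\tfrac12-X_{22}),\qquad\Delta_4^{(-)}(X)\ge\sigma(\tfrac12+X_{22}).$$
Thus $R_3^{(+)}+R_4^{(-)}\ge\sigma T$. The events $\mathcal G_+=\{R_3^{(+)}<\sigma T/2\}$ and $\mathcal G_-=\{R_4^{(-)}<\sigma T/2\}$ are disjoint, which proves (c) for $m=4$. For larger $m$, repeat the last objective.

Finally, the stacked left and right singular vectors of the $\theta_i$ form triangular $4\times4$ matrices with unit columns. Their determinants are at least $a/64$ in absolute value, so their singular values lie in $[a/512,2]$. This verifies the value of $\kappa$ in Remark 3. ∎
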